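# Planning in Zero-Sum Games with a Linear Minimax Value: An Exponential Separation Between One Player and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in reinforcement learning is whether features that represent the optimal value function make planning efficient. For one player with a constant number of actions, they do: if the value is linear in $d$ known features and the horizon is $H$, then $\mathrm{poly}(d,H)$ simulator queries suffice. We settle the corresponding question for two-player zero-sum games.

- We show that planning can require $\exp(\Omega(\min\{\sqrt d,\sqrt H,K\}))$ queries, where $K$ is the number of turns. This holds on a known binary game tree, with a minimax value that is exactly linear at every state, even for the task of choosing the first move.
- We show that $\exp(\widetilde O(\min\{d,\sqrt H,K\}))$ queries suffice for any constant number of actions, even with stochastic transitions. For $d\ge H$, the query complexity is therefore $\exp(\widetilde\Theta(\min\{\sqrt H,K\}))$.

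The lower bound also holds when the action-value function is linear instead. When both functions are linear, polynomially many queries suffice.

## 1 Introduction

Since Shannon (1950) and Samuel (1959), game-playing programs have scored positions by weighted sums of features. The most favorable case for this approach is that some choice of weights gives the exact minimax value of every position. The game may be exponentially large, but only $d$ numbers then need to be learned. It is natural to hope that a small amount of simulated play will reveal them.

For a single player, the problem is well understood. With exponentially many actions, linearity of the optimal action-value function $Q^\star$ does not suffice (Weisz et al., 2021a; Wang et al., 2021). Hardness persists with polynomially many actions, for $Q^\star$ and for the state-value function $V^\star$ (Weisz et al., 2022). With few actions the picture changes. If $V^\star$ is linear and there are $A$ actions, the TensorPlan algorithm of Weisz et al. (2021b) uses $(dH/\varepsilon)^{O(A)}$ queries. The same holds for linear $Q^\star$ with deterministic transitions (Weisz et al., 2022). The remaining barriers in these settings are computational (Kane et al., 2022, 2023).

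For zero-sum games, existing guarantees assume considerably more. They require a linear transition model (Xie et al., 2020; Chen et al., 2022; arXiv:2612.45316), or conditions such as closure under Bellman updates and realizability of best responses (Jin et al., 2022; Huang et al., 2022). To our knowledge, it has remained open whether a linear minimax value alone permits efficient planning in games with few actions. Single-player lower bounds cannot answer this question, because the single-player problem is easy.

**Contributions.**

- **A separation between one player and two.** We prove an unconditional exponential lower bound for games with two actions. Under the same assumptions, one player needs only polynomially many queries.
- **Nearly matching upper bounds.** We determine the exponent up to a logarithmic factor whenever $d\ge\min\{H,K^2\}$. In particular, long games remain tractable if control changes hands only a constant number of times.
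- **A condition that removes the separation.** If $V^\star$ and $Q^\star$ are both linear, the query complexity is polynomial, with no assumption on best responses.

### 1.1 Zero-sum games with linear values

A turn-based zero-sum game has finite, disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$, a terminal layer $\mathcal S_{H+1}=\{\bot\}$, and $A\ge2$ actions. Playing action $a$ at $s\in\mathcal S_h$ produces a random reward $r\in[-1,1]$ and a random next state $s'\in\mathcal S_{h+1}$.

Each layer is owned by one of two players, Max and Min. A *turn* is a maximal run of consecutive layers with the same owner, and $K$ denotes the number of turns. The case $K=1$ is a Markov decision process (MDP).

Write $\operatorname{opt}$ for $\max$ at Max's states and for $\min$ at Min's states. The minimax values are defined by $V^\star(\bot)=0$ and

$$Q^\star(s,a)=\mathbb E[r+V^\star(s')\mid s,a],\qquad V^\star(s)=\operatorname{opt}_a Q^\star(s,a).$$

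We consider two assumptions, each with a known bound $B\ge1$.

**Assumption 1.1 (Linear $V^\star$).** There are known vectors $\psi(s)\in\mathbb R^d$ with $\|\psi(s)\|_2\le1$ and $\psi(\bot)=0$, and an unknown $\theta^\star$ with $\|\theta^\star\|_2\le B$, such that $V^\star(s)=\langle\psi(s),\theta^\star\rangle$ for all $s$.

**Assumption 1.2 (Linear $Q^\star$).** There are known vectors $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, and an unknown $\omega^\star$ with $\|\omega^\star\|_2\le B$, such that $Q^\star(s,a)=\langle\phi(s,a),\omega^\star\rangle$ for all $(s,a)$.

The learner knows the layers, their owners and the entire feature map. It accesses the game through a *generative model*: a query names any pair $(s,a)$ and returns a fresh sample $(r,s')$. Computation is unrestricted.

Given a state $s$, the learner must estimate $V^\star(s)$ within $\varepsilon$, or find an *$\varepsilon$-optimal action*, meaning one with $|Q^\star(s,a)-V^\star(s)|\le\varepsilon$.

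### 1.2 Linear values: Overview of results

Let $\mathfrak Q(d,H,K)$ be the worst-case number of queries needed to estimate the value of a given state within $1/100$, with probability $2/3$. The worst case is over two-action games with at most $K$ turns that satisfy Assumption 1.1 with $B=\sqrt d$.

**Theorem 1.1 (Summary of Theorems 2.1 and 3.1).** There are absolute constants $c,C>0$ such that

$$c\min\{\sqrt d,\sqrt H,K\}-C\;\le\;\log\mathfrak Q(d,H,K)\;\le\;C\min\{d,\sqrt H,K\}\log(2dH).$$

The table compares one and two players for $d=H$, with no limit on the number of turns.

| Setting | One player | Two players (this paper) |
|---|---|---|
| Linear $V^\star$, two actions | polynomial (Weisz et al., 2021b) | $\exp(\widetilde\Theta(\sqrt H))$ |
| Linear $Q^\star$, two actions, deterministic transitions | polynomial (Weisz et al., 2022) | $\exp(\Omega(\sqrt H))$ |
| Both linear, any number of actions | polynomial (Du et al., 2021) | polynomial |

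When $d$ is much smaller than both $H$ and $K^2$, our bounds do not match. We leave open the exact exponent in that regime.

### 1.3 Organization

Section 2 states the lower bound and explains the construction. Section 3 states the upper bounds. Complete proofs appear in the appendix.

**Additional notation.** The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors logarithmic in $dH$. We identify a function on a Boolean cube with its multilinear polynomial, and write $\|F\|$ for the sum of the absolute values of its coefficients. Thus $|F(x)|\le\|F\|$ and $\|FG\|\le\|F\|\|G\|$.

## 2 Lower bounds on query complexity

**Theorem 2.1 (Lower bound for two-action games).** Let $n\ge1$ be an integer, and let $d\ge4n^2$, $H\ge5n^2+2$ and $B=\sqrt d$. There is a family of games with horizon $H$ and $2n+1$ turns such that:

1. All games in the family share one deterministic binary game tree and one feature map. They differ only in their rewards.
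2. Every game in the family satisfies Assumption 1.1.
3. Any algorithm that finds a $\frac1{100}$-optimal first move with probability at least $2/3$ on every game in the family needs at least $\frac1{12}e^{n/512}$ queries. The same is true for estimating the value of a specified state within $\frac1{100}$.

The statement also holds with Assumption 1.2 in place of Assumption 1.1.

**Understanding the construction.** The hidden parameter is a string $x\in\{\pm1\}^{2n}$. Each state carries a known quadratic polynomial, its *label*, which evaluates at $x$ to the intended value of the state. This makes the value linear in $O(n^2)$ monomials.

At any fixed state, the labels satisfy the minimax recursion for all but an exponentially small fraction of strings. A corrective reward repairs the exceptions, and the learner is unlikely ever to see one. The task is to arrange that labels near the root depend strongly on $x$, while leaf labels are almost constant.

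The opponent is what allows this dependence to shrink. Suppose that the label is a linear form $m(x)$ with $n$ small coefficients, so that $m(x)$ is usually close to zero. For each coordinate, Min may claim that the hidden bit favors her, and Max may dispute the claim.

If either player concedes, that coordinate is replaced by a constant. In a dispute, Min's move changes the label on one half of the cube and Max's move changes it on the other half. The two changes add up to about $-m/n$, which shrinks *every* coefficient. Whatever the players do, the total weight of the coefficients is roughly halved. Further moves spread the remaining weight evenly over another block of coordinates, so that the process can be repeated without raising the degree.

A geometrically decaying signal protected by rarely found rewards is the template of Weisz et al. (2021a). Polynomial values on a hidden Boolean string appear in Weisz et al. (2022) and Kane et al. (2022). Our final step, a comparison with an instance whose rare rewards are removed, is standard; Foster et al. (2023) use it for zero-sum games. Reducing a disagreement about a value to a disagreement about coordinates is in the spirit of Karchmer and Wigderson (1990). The new ingredient is the contraction with two actions and bounded degree.

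**Remark 2.1 (Robust MDPs).** In the family for Assumption 1.1, rewards depend only on the state. We may therefore view Min as nature, choosing between two candidate successors. The theorem then applies to robust MDPs with two actions and a linear robust value function.

**Remark 2.2 (Noise and misspecification).** If rewards and transitions are both deterministic and $V^\star$ is exactly linear, backward induction on $d$ spanning states per layer uses only $dAH$ queries. This is fragile. For $n\ge3$, the lower bound also holds for fully deterministic games in which $V^\star$ is uniformly within $(3/4)^n$ of a linear function (Appendix B.1).

## 3 Upper bounds on query complexity

### 3.1 Linear state values

**Theorem 3.1 (Upper bound for linear $V^\star$).** Suppose that Assumption 1.1 holds, and let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, one can compute $\widehat V$ with $\max_s|\widehat V(s)-V^\star(s)|\le\varepsilon$ within any one of the following query budgets, up to a factor $\mathrm{polylog}(1/\delta)$:

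1. $\exp\big(O(\sqrt{H\log A\,\log(2d)})\big)\cdot\mathrm{poly}(A,d,H,B,1/\varepsilon)$;
2. $\big((2d)^KHB/\varepsilon\big)^{O(A)}$;
3. $(dHB/\varepsilon)^{O(d)}\cdot\mathrm{poly}(A)$.

Given $\widehat V$, a one-step lookahead with $O(AB^2\varepsilon^{-2}\log(A/\delta))$ queries finds a $4\varepsilon$-optimal action at any given state, with probability $1-\delta$.

The algorithm cuts the horizon into blocks and works backward. It evaluates $d$ states at the top of each block and extends the estimates linearly to the whole layer. Each block multiplies the error by $O(d)$, so the number of blocks should be small.

Short blocks are evaluated by random play, following Kearns et al. (1999). Balancing their length against their number gives the exponent $\sqrt H$, a rate also known for MDPs (see Kane et al., 2023). A block with a single owner can be evaluated at any length by the optimism and tensorization argument of Weisz et al. (2021b). We use a version whose error is linear in the error of the continuation values, which lets it be applied once per turn.

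### 3.2 Linear state values and action values

The two families in Theorem 2.1 differ in whether the correction is paid on leaving a state or on entering it. The next result shows that no hard family can satisfy both assumptions.

**Proposition 3.1.** Suppose that Assumptions 1.1 and 1.2 both hold. Then the guarantee of Theorem 3.1 can be achieved with $\mathrm{poly}(d,H,B,1/\varepsilon,\log(1/\delta))$ queries, for any $A$ and $K$.

The proof combines the bilinear argument of Du et al. (2021) with play between an optimistic and a pessimistic hypothesis, as in Bai and Jin (2020).

## A Technical tools

We use Hoeffding's inequality throughout. In particular, if $x$ is uniform on $\{\pm1\}^n$ and $|v_j|\le\alpha/n$ for all $j$, then

$$\mathbb P\Big(\Big|\sum_jv_jx_j\Big|>\eta\alpha\Big)\le2e^{-\eta^2n/2}.\tag{1}$$

**Lemma A.1 (Awerbuch and Kleinberg, 2008).** Every finite set of vectors in $\mathbb R^d$ has a subset of size at most $d$ such that each vector in the set is a linear combination of the subset with coefficients in $[-1,1]$.

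**Proof.** Among bases of the span drawn from the set, choose one of maximum volume. Cramer's rule bounds the coefficients. ∎

The next lemma is the standard elliptical potential argument (e.g., Russo and Van Roy, 2013). For $\kappa\in(0,1]$, define $T(D,\kappa)=\lceil D(9+4\log_2(1/\kappa))\rceil$.

**Lemma A.2.** Let $X_1,W_1,\dots,X_T,W_T$ lie in the unit ball of $\mathbb R^D$. Suppose that for every $t$,

$$|\langle X_t,W_t\rangle|\ge\kappa\qquad\text{and}\qquad\sum_{i<t}\langle X_i,W_t\rangle^2\le\kappa^2/2.$$

Then $T<T(D,\kappa)$.

**Proof.** Let $\Lambda_t=\frac{\kappa^2}2\mathrm{Id}+\sum_{i<t}X_iX_i^\top$. Then $W_t^\top\Lambda_tW_t\le\kappa^2$, so Cauchy–Schwarz gives $X_t^\top\Lambda_t^{-1}X_t\ge1$. Hence $\det\Lambda_{t+1}\ge2\det\Lambda_t$.

Put $y=T/D$. Bounding the final determinant by the trace gives $2^y\le1+2y/\kappa^2$. If $y\ge9$, then $1+2y\le2^{y/2}$, and so $y\le4\log_2(1/\kappa)$. In either case, $y<9+4\log_2(1/\kappa)$. ∎

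## B Proofs for Section 2

### B.1 Proof of Theorem 2.1

Consider a complete binary tree, and write $sa$ for the child of $s$ under action $a$. Suppose that each state has a label $F_s:\{\pm1\}^{2n}\to\mathbb R$. The *defect* of a non-leaf state is

$$\rho_s(x)=F_s(x)-\operatorname{opt}_aF_{sa}(x).$$

For leaves, set $\rho_s=0$. The following lemma is proved in Appendix B.2.

**Lemma B.1.** For $H\ge5n^2+2$, there is a complete binary tree with $H$ layers, $2n+1$ turns and labels of degree at most two, with these properties.

- **(a)** Max owns the root. Its child under $a\in\{\pm1\}$ has label $ax_1$. The defects of the root and its children vanish identically.
- **(b)** For all $s$ and $x$, we have $\|F_s\|\le50$ and $|\rho_s(x)|\le50$.
- **(c)** For every $s$ and uniformly random $x$, we have $\mathbb P(\rho_s(x)\ne0)\le2e^{-n/512}$.
- **(d)** If $s$ is a leaf and $c_s$ is the constant term of $F_s$, then $\|F_s-c_s\|\le\frac98(3/4)^n$.

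**The games.** For each $x$, define a game $G_x$ on this tree. At a leaf $s$, both actions end the game and pay a $\pm1$ reward with mean $F_s(x)/50$. At any other state $s$, both actions pay the deterministic reward $\rho_s(x)/50$. These rewards are valid by (b).

We claim that $V^\star(s)=F_s(x)/50$ everywhere. This is immediate at the leaves. If it holds at the children of $s$, then

$$50V^\star(s)=\rho_s(x)+\operatorname{opt}_aF_{sa}(x)=F_s(x).$$

Let $\psi(s)$ be the coefficient vector of $F_s/50$, and let $\theta^\star$ list the multilinear monomials of degree at most two evaluated at $x$. There are $2n^2+n+1\le d$ such monomials, and we pad with zeros. The features do not depend on $x$. Moreover, $\|\psi(s)\|_2\le1$ and $\|\theta^\star\|_2\le\sqrt d$, so Assumption 1.1 holds.

For Assumption 1.2, keep the leaf rewards, but let action $a$ at a non-leaf state $s$ pay $\rho_{sa}(x)/50$. Backward induction now gives

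$$50Q^\star(s,a)=F_{sa}(x),\qquad50V^\star(s)=F_s(x)-\rho_s(x)$$

at non-leaf states, and $50Q^\star(s,a)=F_s(x)$ at leaves. Take $\phi(s,a)$ to be the coefficient vector of $F_{sa}/50$, or of $F_s/50$ at a leaf.

In both families, (a) shows that the first move $a$ and the state it leads to have value $ax_1/50$. Solving either task in the theorem therefore identifies $x_1$.

**Comparison with a reference game.** Let $G_{\mathrm{ref}}$ have the same tree and features. It pays zero at non-leaf states, and a $\pm1$ reward with mean $c_s/50$ at each leaf $s$.

Fix an algorithm with a budget of $N$ queries, and draw $x$ uniformly. Run the algorithm on $G_x$ and on $G_{\mathrm{ref}}$ with the same internal randomness. If the $i$th query is at a leaf, generate its reward in both runs by thresholding the same fresh uniform variable. The reference run is independent of $x$.

Let $E_i$ be the event that $G_x$ would answer the $i$th query of the reference run differently, and condition on that query. If it is not at a leaf, (c) bounds the probability of $E_i$ by $2e^{-n/512}$. If it is at a leaf, (d) bounds this probability by $(3/4)^n\le2e^{-n/512}$.

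Outside $\bigcup_iE_i$, the two runs have the same output. Since the reference output is independent of $x_1$, the algorithm identifies $x_1$ with probability at most

$$\tfrac12+2Ne^{-n/512}.$$

Success probability $2/3$ thus requires $N\ge e^{n/512}/12$. ∎

**Proof of Remark 2.2.** Replace the reward at each leaf $s$ by the constant $c_s/50$, in both $G_x$ and $G_{\mathrm{ref}}$. Since $\max$ and $\min$ are nonexpansive, (d) shows that all values move by at most $\frac9{400}(3/4)^n$. For $n\ge3$, this is less than $1/100$. Either task still identifies $x_1$, and the same comparison applies. ∎

### B.2 Proof of Lemma B.1

Give the root the label $1$, and give its child under $a$ the label $ax_1$. Max owns the root, so its defect is zero.

We specify all further labels through the *increments* $\Delta_{s,a}=F_{sa}-F_s$. Note that $\rho_s=-\operatorname{opt}_a\Delta_{s,a}$. In particular, $\rho_s(x)=0$ whenever the following condition holds:

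> **(Z)** One increment vanishes at $x$. The other is nonnegative at $x$ if Min owns $s$, and nonpositive if Max owns $s$.

**Rounds and invariant.** After the first move, there are $n$ rounds. Each round has five phases of $n$ moves. Split the coordinates into two blocks of size $n$. In each round, one block $I$ is active and the other block $J$ is passive. The roles are exchanged after every round, and the block containing coordinate $1$ is active first.

Put $\eta=1/16$. In round $t$, write $\alpha=(3/4)^{t-1}$. We maintain the invariant that the label at the start of the round has the form

$$\text{constant}+\ell+\ell^\circ,\qquad\|\ell\|\le\alpha,\quad\|\ell^\circ\|\le\alpha/8.\tag{2}$$

Here $\ell=\sum_{i\in I}w_ix_i$, and $\ell^\circ$ is a linear form in the coordinates of $J$. The invariant holds initially. Every polynomial below is determined by the preceding actions, and every increment has degree at most two.

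**Phase 1 (Max).** For each $j\in J$ in order, Max chooses $u_j\in\{\pm1\}$. The increment is

$$-\frac{(1-u_jx_j)(\alpha+\ell)}{2n}.$$

**Phase 2 (Min).** For each $j\in J$, Min chooses $u'_j\in\{\pm1\}$. The increment is

$$\frac{(1-u'_jx_j)(\alpha-\ell)}{2n}.$$

In both phases, the action $x_j$ has increment zero. Since $|\ell(x)|\le\alpha$, condition (Z) holds for every $x$. This completes the proof of (a).

Define

$$Y=\frac1n\sum_{j\in J}\frac{u_j+u'_j}2x_j,\qquad Y'=\frac1n\sum_{j\in J}\frac{u_j-u'_j}2x_j.$$

These forms have disjoint supports, and their nonzero coefficients are $\pm1/n$. The increments of the two phases sum to

$$-\tfrac12(1-Y-Y')(\alpha+\ell)+\tfrac12(1-Y+Y')(\alpha-\ell)=-\ell+\ell Y+\alpha Y'.$$

The label is now $\text{constant}+\ell^\circ+\ell Y+\alpha Y'$.

**Phase 3 (Min).** For each $i\in I$, Min chooses $z_i\in\{\pm1\}$. The increment is

$$(1-z_ix_i)\big(\eta|w_i|+z_iw_iY\big).$$

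Condition (Z) holds whenever $|Y(x)|\le\eta$. By (1), this fails with probability at most $2e^{-n/512}$.

Since $(1-z_ix_i)z_i=z_i-x_i$, the increments sum to

$$(\ell(z)-\ell)Y+\eta\|\ell\|+\ell',\qquad\text{where }\ \ell'=-\eta\sum_{i\in I}|w_i|z_ix_i.$$

Here $\ell(z)=\sum_iw_iz_i$ is a number in $[-\alpha,\alpha]$. The label is affine again:

$$\text{constant}+\ell^\circ+\ell'+m,\qquad\text{where }\ m=\ell(z)Y+\alpha Y'.$$

Write $m=\sum_{j\in J}v_jx_j$. Then $|v_j|\le\alpha/n$ for all $j$, and $\|\ell'\|\le\eta\alpha$.

The form $m$ stays fixed in the next two phases. Let $\sigma_j$ be the sign of $v_j$, with $\sigma_j=1$ if $v_j=0$. Define the $\{0,1\}$-valued polynomial $b_j=(1+\sigma_jx_j)/2$, so that $v_jx_j=|v_j|(2b_j-1)$.

**Phase 4 (Min).** For each $j\in J$, Min either concedes or claims $j$. The increments are

$$\text{concede: }\ 2|v_j|(1-b_j),\qquad\qquad\text{claim: }\ b_j\,\frac{\eta\alpha-m}n.$$

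**Phase 5 (Max).** For each $j\in J$ that Min conceded, both increments are zero. For each $j$ that she claimed, Max either concedes or disputes $j$. The increments are

$$\text{concede: }\ -b_j\Big(2|v_j|+\frac{\eta\alpha-m}n\Big),\qquad\qquad\text{dispute: }\ -(1-b_j)\,\frac{\eta\alpha+m}n.$$

At every nontrivial move of these two phases, one increment has the factor $b_j$ and the other has the factor $1-b_j$. Hence one of them vanishes. Both have the sign required by (Z) whenever $|m(x)|\le\eta\alpha$. By (1), this fails with probability at most $2e^{-n/512}$. This proves (c).

**Contraction.** For each $j$, add its Phase 4 and Phase 5 increments to the term $v_jx_j$ of $m$. The result is

$$\begin{cases}|v_j|&\text{if Min conceded }j,\\[2pt]-|v_j|&\text{if Max conceded }j,\\[2pt]v_jx_j+(\eta\alpha\,\sigma_jx_j-m)/n&\text{if }j\text{ was disputed.}\end{cases}$$

Let $\mathcal D$ be the set of disputed coordinates, and put $\tau=|\mathcal D|/n$. Summing over $j$ shows that $m$ has been replaced by a constant plus

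$$m'=(1-\tau)\sum_{j\in\mathcal D}v_jx_j-\tau\sum_{j\in J\setminus\mathcal D}v_jx_j+\frac{\eta\alpha}n\sum_{j\in\mathcal D}\sigma_jx_j.$$

Since $|v_j|\le\alpha/n$, we obtain

$$\|m'\|\le2\tau(1-\tau)\alpha+\eta\alpha\le\big(\tfrac12+\eta\big)\alpha.$$

The round therefore ends with the label $\text{constant}+(m'+\ell^\circ)+\ell'$. The first linear form is supported on $J$ and the second on $I$. Their norms satisfy

$$\|m'+\ell^\circ\|\le\tfrac{11}{16}\alpha\le\tfrac34\alpha,\qquad\|\ell'\|\le\tfrac1{16}\alpha\le\tfrac18\cdot\tfrac34\alpha.$$

This is (2) for the next round.

**Wrapping up.** The root and the rounds occupy $5n^2+1$ layers. Give all remaining layers to Max, with zero increments between them. Each round consists of Max's moves, then Min's, then Max's, so there are $2n+1$ turns in total. Property (d) is the invariant after the last round.

For (b), fix any path through a round. The norms of its increments in the five phases sum to at most

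$$2\alpha,\qquad2\alpha,\qquad2(1+\eta)\alpha,\qquad2\alpha,\qquad(3+\eta)\alpha,$$

respectively. Their total is at most $12\alpha$. Every label thus has norm at most $1+12\sum_{t\ge0}(3/4)^t=49$. Finally, $|\rho_s(x)|\le\max_a\|\Delta_{s,a}\|\le12$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

A *block* is an interval of layers $h,\dots,h+L-1$. In the *block evaluation problem* with accuracy $\beta\in(0,1/2)$, we are given a state $s_0\in\mathcal S_h$ and a function $\widehat V:\mathcal S_{h+L}\to[-B,B]$ that is uniformly within $\beta$ of $V^\star$. We must estimate $V^\star(s_0)$ within $5\beta$, with probability at least $1-\delta$.

We prove the next two lemmas in Appendix C.2. Their bounds omit factors of $\mathrm{polylog}(1/\delta)$.

**Lemma C.1 (Arbitrary blocks).** A block of length $L$ can be evaluated with
$$\min\{A^{2L},(HB/\beta)^{O(d)}\}\cdot\mathrm{poly}(A,d,H,B,1/\beta)$$
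queries.

**Lemma C.2 (Blocks with one owner).** A block whose layers all have the same owner can be evaluated with $(dHB/\beta)^{O(A)}$ queries.

It suffices to estimate $V^\star$ on one layer $h$, since we can repeat the procedure for each layer. Partition $h,\dots,H$ into $k$ blocks, and set $\beta_j=\varepsilon(5d)^{j-k}$. Process the blocks backward, starting from $\widehat V(\bot)=0$.

At the $j$th block from the end, suppose that the continuation values have error at most $\beta_{j-1}$. Apply Lemma A.1 to the features of the block's first layer, and evaluate the resulting states, of which there are at most $d$. Extend the estimates to the whole layer using the coefficients from that lemma, and clip them to $[-B,B]$. By Assumption 1.1, the new error is at most $5d\beta_{j-1}=\beta_j$.

The final error is $\beta_k=\varepsilon$. Over all layers, there are at most $dH^2$ evaluations. Each has accuracy parameter at least $\varepsilon(5d)^{-k}$, and we run it with failure probability $\delta/(dH^2)$. The three bounds follow from three partitions.

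1. Use Lemma C.1 with blocks of length at most $L=\lceil\sqrt{H\log(5d)/\log A}\rceil$, so that $k\le\lceil H/L\rceil$. Both $A^L$ and $(5d)^k$ are then at most $5dA\exp\big(\sqrt{H\log A\log(5d)}\big)$.
2. Use Lemma C.2 with one block per turn, so that $k\le K$.
3. Use Lemma C.1 with a single block. ∎

### C.2 Supporting lemmas

Write $\bar\theta=(1,\theta)$, so that $\|\bar\theta\|_2\le2B$ whenever $\|\theta\|_2\le B$. Define

$$g(s,a)=\mathbb E\big[(r,\ \psi(s')-\psi(s))\mid s,a\big]\in\mathbb R^{d+1}.$$

The vector inside the expectation has norm at most $3$, and

$$\langle g(s,a),\bar\theta^\star\rangle=Q^\star(s,a)-V^\star(s).\tag{3}$$

A *probe* at $s$ with precision $\xi$ estimates each $g(s,a)$ by an average $\hat g_a$ of fresh samples. It is *accurate* if $\|\hat g_a-g(s,a)\|_2\le\xi/(2B)$ for all $a$. By Hoeffding's inequality, $O(AdB^2\xi^{-2}\log(Ad/\delta'))$ queries make a probe accurate with probability $1-\delta'$.

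Each procedure below makes at most a predetermined number $P$ of probes, and we take $\delta'=\delta/(2P)$. We analyze the procedure with every probe drawn from its distribution conditioned on being accurate. This process can be coupled to agree with the real one except with probability $\delta/2$.

**Proof of Lemma C.1.** Put $\xi=\beta/(4H)$. Let $\mathcal N$ be a $(\xi/3)$-net of the ball of radius $B$, with $|\mathcal N|\le(1+6B/\xi)^d$.

A pair $(\theta,\theta')\in\mathcal N^2$ defines the following play from $s_0$. At each state, make a probe. Max chooses an action maximizing $\langle\hat g_a,\bar\theta\rangle$, and Min chooses one minimizing $\langle\hat g_a,\bar\theta'\rangle$, with fixed tie-breaking. Let $U(\theta,\theta')$ be the expectation of the total reward in the block plus $\widehat V$ at the final state. By telescoping,

$$\Big|U(\theta,\theta')-V^\star(s_0)-\mathbb E\sum_t\big(Q^\star(s_t,a_t)-V^\star(s_t)\big)\Big|\le\beta.$$

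The summands are nonpositive at Max's states and nonnegative at Min's states.

Let $\theta^\circ\in\mathcal N$ be nearest to $\theta^\star$. Its scores are within $2\xi$ of (3), so a player using $\theta^\circ$ always takes a $4\xi$-optimal action. For all $\theta,\theta'\in\mathcal N$, it follows that

$$U(\theta^\circ,\theta')\ge V^\star(s_0)-2\beta,\qquad U(\theta,\theta^\circ)\le V^\star(s_0)+2\beta.$$

Thus $\max_\theta\min_{\theta'}U(\theta,\theta')$ is within $2\beta$ of $V^\star(s_0)$. It suffices to estimate every entry of $U$ within $\beta$.

One method uses $N=O((H+B)^2\beta^{-2}\log(|\mathcal N|/\delta))$ rollouts for each pair, for a total of $|\mathcal N|^2N$ rollouts.

The other method probes each visited state and then acts uniformly at random. For each pair, multiply the return by $A^L$ if all actions agree with those the pair prescribes for the observed probes, and by zero otherwise. This gives an unbiased estimate of $U(\theta,\theta')$, bounded by $A^L(H+B)$. By Hoeffding's inequality and a union bound, $A^{2L}N$ shared rollouts suffice. Each rollout makes at most $H$ probes, which gives the claimed cost. ∎

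**Proof of Lemma C.2.** By negating rewards and values, we may assume that Max owns the block. Set

$$\gamma=\frac\beta H,\qquad\kappa=\Big(\frac\gamma{6B}\Big)^A,\qquad T=T\big((d+1)^A,\kappa\big),\qquad\xi=\frac\kappa{\sqrt{2T}}\le\gamma.$$

Initialize

$$\Theta=\big\{\theta:\ \|\theta\|_2\le B,\ \ |\langle\psi(s),\theta\rangle-\widehat V(s)|\le\beta\ \text{ for all }s\in\mathcal S_{h+L}\big\}.$$

For $t=1,\dots,T$, do the following.

1. Choose $\theta_t\in\Theta$ maximizing $\langle\psi(s_0),\theta\rangle$.
2. Run $\lceil(2B/\beta)\log(2T/\delta)\rceil$ independent rollouts from $s_0$ through the block. At each state, make a probe and take the first action with $|\langle\hat g_a,\bar\theta_t\rangle|\le\gamma$. If there is no such action, abort the rollout.
3. If no rollout aborts, return $\langle\psi(s_0),\theta_t\rangle$.
4. Otherwise, let $(\hat g_{t,a})_a$ be a probe that caused an abort. Intersect $\Theta$ with $\{\theta:\min_a|\langle\hat g_{t,a},\bar\theta\rangle|\le\xi\}$.

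By (3), applied to an optimal action, $\theta^\star$ always remains in $\Theta$.

*Termination.* Define

$$X_t=\bigotimes_a\frac{\hat g_{t,a}}3,\qquad W_t=\Big(\frac{\bar\theta_t}{2B}\Big)^{\otimes A}.$$

These vectors lie in the unit ball, and $\langle X_i,W_t\rangle=\prod_a\big(\langle\hat g_{i,a},\bar\theta_t\rangle/(6B)\big)$. An abort in iteration $t$ gives $|\langle X_t,W_t\rangle|\ge\kappa$. For $i<t$, the constraint added in iteration $i$ gives $|\langle X_i,W_t\rangle|\le\xi$. Since $T\xi^2=\kappa^2/2$, Lemma A.2 shows that some iteration has no abort.

*Correctness.* Fix an iteration, and let $f(s)=\langle\psi(s),\theta_t-\theta^\star\rangle$. The choice of $\theta_t$ gives $f(s_0)\ge0$. Whenever a rollout takes action $a$ at $s$,

$$\mathbb E[f(s')\mid s,a]-f(s)=\langle g(s,a),\bar\theta_t\rangle-\langle g(s,a),\bar\theta^\star\rangle\ge-\gamma-\xi\ge-2\gamma.$$

Here we used that (3) is nonpositive, because Max owns $s$.

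Let $p$ be the probability that a rollout aborts. We have $f\le2B$ everywhere and $f\le2\beta$ on $\mathcal S_{h+L}$. Summing the last display until the rollout stops gives

$$f(s_0)\le2H\gamma+2\beta+2Bp=4\beta+2Bp.$$

If $p\le\beta/(2B)$, the candidate value is within $5\beta$ of $V^\star(s_0)$. Otherwise, the probability that no rollout aborts is at most $\delta/(2T)$. A union bound over the iterations completes the proof. ∎

### C.3 Proof of Proposition 3.1

We show how to estimate the value of one state $s_0$ within $\varepsilon$. The proposition then follows by applying this procedure, with accuracy $\varepsilon/d$ and failure probability $\delta/d$, to the states given by Lemma A.1.

Set $\kappa=\varepsilon/(16HB)$, $T=T(2d,\kappa)$ and $\xi=\kappa/\sqrt{2T}$. Let $\Theta$ consist of all pairs $(\omega,\theta)$ with $\|\omega\|_2,\|\theta\|_2\le B$ such that

$$\operatorname{opt}_a\langle\phi(s,a),\omega\rangle=\langle\psi(s),\theta\rangle\qquad\text{for all }s\ne\bot.$$

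This set is known without any queries, and it contains $(\omega^\star,\theta^\star)$.

In iteration $t\le T$, choose $(\omega^+,\theta^+)$ and $(\omega^-,\theta^-)$ in $\Theta$ that respectively maximize and minimize $\langle\psi(s_0),\theta\rangle$. If the two values differ by at most $\varepsilon$, return either one. Otherwise, let Max play greedily for $\omega^+$ and let Min play greedily for $\omega^-$. At every visited pair $(s,a)$,

$$\langle\psi(s),\theta^+-\theta^-\rangle\le\langle\phi(s,a),\omega^+-\omega^-\rangle.\tag{4}$$

Indeed, at Max's states we have $\langle\psi(s),\theta^+\rangle=\langle\phi(s,a),\omega^+\rangle$ and $\langle\psi(s),\theta^-\rangle\ge\langle\phi(s,a),\omega^-\rangle$. Min's states are symmetric.

With sums taken along this play from $s_0$, define

$$X_t=\mathbb E\sum_j\big(\phi(s_j,a_j),-\psi(s_{j+1})\big),\qquad R_t=\mathbb E\sum_jr_j,\qquad W_t=(\omega^+-\omega^-,\ \theta^+-\theta^-).$$

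Summing (4) gives $\langle X_t,W_t\rangle\ge\langle\psi(s_0),\theta^+-\theta^-\rangle>\varepsilon$. The definition of $Q^\star$ gives $\langle X_t,(\omega^\star,\theta^\star)\rangle=R_t$.

Polynomially many rollouts yield empirical averages with $\|\widehat X_t-X_t\|_2\le\xi/(4B)$ and $|\widehat R_t-R_t|\le\xi/2$, except with probability $\delta/T$. Intersect $\Theta$ with the constraint $|\langle\widehat X_t,(\omega,\theta)\rangle-\widehat R_t|\le\xi$.

Suppose that all these estimates are accurate. Then the true pair is never removed, so any returned value is within $\varepsilon$ of $V^\star(s_0)$. In each iteration that does not return,

$$\langle\widehat X_t,W_t\rangle\ge\varepsilon/2,\qquad|\langle\widehat X_i,W_t\rangle|\le2\xi\quad\text{for }i<t.$$

Lemma A.2, applied to $\widehat X_t/(2H)$ and $W_t/(4B)$, shows that the procedure returns within $T$ iterations. ∎
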